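\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}\par\nopagebreak}

\title{A Direct Proof of the Chi-Squared Limit for\\
Conditional Distribution Tests with\\ Data-Dependent Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the main theorem of Delgado and Vainora:
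their feasible Pearson statistic for a parametric conditional distribution is
asymptotically chi-squared, even when the covariate cells are chosen from the
data. The proof linearizes the frequency residuals in the parameter and the
partition at once, using a single bounded Donsker class. It needs no
infeasible table, no grouped maximum likelihood estimator, and no quadratic
approximation of a criterion, and it dispenses with three of the original
assumptions. The same linearization yields their other four theorems.
\end{abstract}

\section{Introduction}

We give a direct derivation of the null distribution of the specification test
of \citet{DV}, henceforth DV. The test sorts the observations into an
$L\times J$ table. The row is determined by the \citet{Rosenblatt} transform
$F_\theta(Y\mid X)$, and the column by a partition of the covariate space that
may depend on the sample. The main result of DV, their Theorem~3, states that
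Pearson's statistic for this table tends to $\chi^2_{J(L-1)-p}$ when the
$p$-dimensional parameter is estimated by one scoring step.

The original proof passes through a second, infeasible table, whose rows are
defined by the true parameter $\theta_0$. One lemma replaces the feasible
residuals by the infeasible ones, and another expands the expected frequencies
of the infeasible table. The random partition is then replaced by its limit.
These steps involve four empirical processes, two of them indexed by possibly
unbounded functions. The outcome is finally matched with an infeasible
statistic, whose limit is obtained in two earlier theorems from uniform
quadratic approximations.

The second table can be avoided. The feasible residuals are averages of bounded
functions indexed by the parameter and the partition. One application of
asymptotic equicontinuity removes both indices from the centered average. What
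remains is a population mean, which is expanded in one line because the
model-implied row probabilities are the same for every $\theta$. The Taylor
remainder is integrated only against the population distribution, never
against the sample, so its complexity is irrelevant.

The ingredients have a long history. Chi-squared statistics with estimated
parameters were treated under weak smoothness by \citet{Birch}, with random
cells by \citet{MooreSpruill} and \citet{Pollard}, and with both random cells
and covariates by \citet{Andrews}. The drift caused by estimating the parameter
of a probability integral transform is familiar from \citet{Durbin}, and
\citet{DN} removed the effect of a $\sqrt n$-consistent estimator by
projection. Splitting an average of estimated functions into an empirical
process and a drift is standard; see \citet{vdVW07}. We use this device in the
manner of \citet{PakesPollard}, from whom we also take the comparison argument
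that proves Theorem~\ref{thm:infeasible}.

The closest work, apart from DV, is that of \citet{DR}. They interpret a
regression analog of the test as a $J$-test in the sense of \citet{Hansen}, and
analyze it by a uniform expansion of the criterion and a reduction to fixed
cells. From DV themselves we keep the idea of differentiating the identity
\eqref{eq:diagonal} below, the consistency argument for the estimated
derivative, and the closing matrix algebra. Our contribution is the shorter
route to the linear expansion and the weaker assumptions that it permits. The
three general facts about empirical processes that we cite are stated in the
Appendix. The original proof uses all three, and we use no result of DV.

Section~\ref{sec:test} sets up the table, and Section~\ref{sec:feasible} states
the main theorem. Sections~\ref{sec:infeasible}--\ref{sec:power}, on which the
main theorem does not depend, cover the infeasible statistics, the Wald
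statistic, and local power. Section~\ref{sec:conclusion} offers closing
comments. Proofs are collected in the Appendix.

\section{The Partition-Based Test}\label{sec:test}

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of
$(Y,X)\in\R\times\R^k$, with law $P$ and covariate law $P_X$. Given conditional
distribution functions $F_\theta(y\mid x)$, $\theta\in\Theta\subset\R^p$, the
null hypothesis is
\[
H_0:\ F_{\theta_0}\text{ is the conditional distribution function of $Y$ given
$X$, for some }\theta_0\in\Theta .
\]
\begin{description}
\item[B0:] $F_\theta(y\mid x)$ is measurable in $(y,x,\theta)$ and continuous
in $y$, and $\theta_0$ lies in the interior of $\Theta$.
\end{description}
Our assumptions carry the letter B, and labels with the letter A refer to DV.
We write $\N\subset\Theta$ for a sufficiently small ball around $\theta_0$,
$\Pn$ for the empirical measure, and $\Gn=\sqrt n(\Pn-P)$. When a function has
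a random index, $P$ integrates with that index held fixed. The norm
$\|\cdot\|$ is Euclidean. Donsker and Glivenko--Cantelli properties of vectors
and matrices are understood entrywise, and outer probability is used where
necessary.

Fix $0=\vartheta_0<\dots<\vartheta_L=1$. Let $\one_{\mathcal U}$ be the vector
of indicators of the intervals
$[0,\vartheta_1],(\vartheta_1,\vartheta_2],\dots,(\vartheta_{L-1},1]$, and let
$v$ be the vector of their lengths. Put
\[
U_\theta=F_\theta(Y\mid X),\qquad w_\theta=\one_{\mathcal U}(U_\theta)-v .
\]
Let $\mathcal G$ be a collection of partitions
$\gamma=(\gamma_1,\dots,\gamma_J)$ of $\R^k$ whose cells belong to a class
$\mathcal C$ of Borel sets. Let $\one_\gamma$ be the vector of indicators of
the events $\{X\in\gamma_j\}$, so that $\|\one_\gamma\|=1$. Convergence
$\gamma\to\Gamma$ means
\[
P\|\one_\gamma-\one_\Gamma\|^2
=\sum_{j=1}^J P_X(\gamma_j\mathbin{\triangle}\Gamma_j)\to0 .
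\]
The columns of the table are given by a random element $\hG$ of $\mathcal G$,
which may depend on the responses as well as on the covariates.
\begin{description}
\item[B1:] ~
\begin{enumerate}
\item[(i)] The indicators of the sets in $\mathcal C$ form a Donsker class.
\item[(ii)] $\hG\to_P\Gamma$ for a nonrandom $\Gamma\in\mathcal G$.
\item[(iii)] The entries of $q=P\one_\Gamma$ are positive, and $J(L-1)>p$.
\end{enumerate}
\end{description}
A fixed partition is the case $\mathcal G=\{\Gamma\}$.

Set $\widehat q=\Pn\one_{\hG}$,
$\widehat\Lambda=\diag^{1/2}(v\otimes\widehat q)$, and
$\Lambda=\diag^{1/2}(v\otimes q)$. Let $\widehat O_{\ell j}(\theta)$ count the
observations with $U_\theta$ in the $\ell$th interval and $X$ in $\hG_j$.
Pearson's statistic is
\[
\widehat X^2(\theta)
=\sum_{\ell,j}\frac{[\widehat O_{\ell j}(\theta)-nv_\ell\widehat q_j]^2}
{nv_\ell\widehat q_j}
=\|\widehat z(\theta)\|^2,\qquad
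\widehat z(\theta)=\widehat\Lambda^{-1}\sqrt n\,\Pn[w_\theta\otimes\one_{\hG}].
\]

All the limits below come from the vector
$Z_n=\Lambda^{-1}\Gn[w_{\theta_0}\otimes\one_\Gamma]$. Under $H_0$ and B0,
$U_{\theta_0}$ is uniform and independent of $X$. Hence
$w_{\theta_0}\otimes\one_\Gamma$ has mean zero and covariance
$[\diag(v)-vv^\top]\otimes\diag(q)$, and the central limit theorem gives
\begin{equation}\label{eq:clt}
Z_n\to_d N(0,\Omega),\qquad
\Omega=(I_L-\sqrt v\sqrt v^{\top})\otimes I_J .
\end{equation}
The matrix $\Omega$ is the orthogonal projection onto the $J(L-1)$-dimensional
space
\[
V=\Big\{\Lambda^{-1}u:\ u\in\R^{LJ},\
\textstyle\sum_\ell u_{\ell j}=0\text{ for every }j\Big\}.
\]

\section{The Feasible Test}\label{sec:feasible}

If the transform uses the parameter $\alpha$ and the response follows the
parameter $\beta$, the conditional row probabilities are
\[
\Phi_{\alpha,\beta}(x)
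=\int\one_{\mathcal U}\big(F_\alpha(y\mid x)\big)\,F_\beta(dy\mid x).
\]
Because each $F_\theta(\cdot\mid x)$ is continuous,
\begin{equation}\label{eq:diagonal}
\Phi_{\theta,\theta}=v\qquad\text{for all }\theta .
\end{equation}
We regard $(\alpha,\beta)\mapsto\Phi_{\alpha,\beta}$ as a map into $L^1(P_X)$.
Its $L\times p$ partial derivative in $\beta$ at $(\theta,\theta)$ is denoted
by $\dot\Phi_\theta$.
\begin{description}
\item[B2:] ~
\begin{enumerate}
\item[(i)] $(\alpha,\beta)\mapsto\Phi_{\alpha,\beta}$ is Fr\'echet
differentiable at $(\theta_0,\theta_0)$.
\item[(ii)] The derivatives $\dot\Phi_\theta$, $\theta\in\N$, exist and form a
Glivenko--Cantelli class with an integrable envelope, and
$P\|\dot\Phi_\theta-\dot\Phi_{\theta_0}\|\to0$ as $\theta\to\theta_0$.
\item[(iii)] For $0<\ell<L$, the indicators $1\{U_\theta\le\vartheta_\ell\}$,
$\theta\in\N$, form a Donsker class.
\item[(iv)] $D=P[\dot\Phi_{\theta_0}\otimes\one_\Gamma]$ has rank $p$.
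\end{enumerate}
\end{description}
For a matrix $M$ of full column rank, write $M^+=(M^\top M)^{-1}M^\top$. Define
\begin{equation}\label{eq:AH}
A=\Lambda^{-1}D,\qquad H=I_{LJ}-AA^+,
\end{equation}
so that $H$ projects onto the orthogonal complement of the columns of $A$.
Starting from a preliminary estimator $\widetilde\theta$, the one-step
estimator of DV is
\[
\widehat\theta^*=\widetilde\theta
+n^{-1/2}\widehat A(\widetilde\theta)^+\,\widehat z(\widetilde\theta),\qquad
\widehat A(\theta)=\widehat\Lambda^{-1}\Pn[\dot\Phi_\theta\otimes\one_{\hG}].
\]
The proof shows that, with probability tending to one, the inverses exist and
$\widehat\theta^*\in\N$. Here and below, definitions on the complementary
events are immaterial.

\begin{thm}\label{thm:main}
Under $H_0$ and B0--B2, if $\widetilde\theta=\theta_0+O_P(n^{-1/2})$, then
\[
\widehat z(\widehat\theta^*)=HZ_n+o_P(1)
\qquad\text{and}\qquad
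\widehat X^2(\widehat\theta^*)\to_d\chi^2_{J(L-1)-p}.
\]
\end{thm}

The proof establishes that
$\widehat z(\theta_n)=Z_n-A\sqrt n(\theta_n-\theta_0)+o_P(1)$ for every
$\sqrt n$-consistent sequence $\theta_n$. To first order, the scoring step is
therefore a least-squares regression of $Z_n$ on $A$, and the statistic is its
residual sum of squares.

\begin{rem}\label{rem:strength}
Theorem~\ref{thm:main} contains Theorem~3 of DV, which assumes $H_0$, A0, A2,
and A3. Condition B0 is A0 with A2(i). Condition B1(i) follows from the
Vapnik--Chervonenkis condition A2(vii), since such classes are Donsker under
the customary measurability conditions, which DV also rely on
\citep[Theorems~2.5.2 and~2.6.4]{vdVW96}. Conditions B1(ii)--(iii) and B2(iv)
are A2(ii), A2(iii), and A2(v). Conditions B2(i)--(ii) follow from A3(iv) and
the continuous $L^2$-differentiability in A3(iii). Finally, B2(iii) follows
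from A3(vi), and the rate of $\widetilde\theta$ is A3(i).

Three assumptions have been dropped: the complexity conditions A2(vi) on
$\{\Phi_{\theta_0,\theta}\}$, the consistency of the infeasible estimator in
A2(viii), and the $L^2$-continuity of $\theta\mapsto F_\theta$ in A3(ii). The
remaining conditions, A2(iv), A3(v), and A3(vii), are implied by the other
assumptions of DV.
\end{rem}

\section{The Infeasible Test}\label{sec:infeasible}

In the infeasible table the rows are defined by $\theta_0$, and the parameter
moves only the expected frequencies. Put
\[
\widehat p=\Pn[\one_{\mathcal U}(U_{\theta_0})\otimes\one_{\hG}],\qquad
\widehat\pi(\theta)=\Pn[\Phi_{\theta_0,\theta}\otimes\one_{\hG}],\qquad
\pi(\gamma,\theta)=P[\Phi_{\theta_0,\theta}\otimes\one_\gamma].
\]
With the usual conventions for zero entries, the two criteria are
\[
\widehat X^2_{\theta_0}(\theta)
=n\sum_{\ell,j}\frac{[\widehat p_{\ell j}-\widehat\pi_{\ell j}(\theta)]^2}
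{\widehat\pi_{\ell j}(\theta)},\qquad
\widehat G^2_{\theta_0}(\theta)
=2n\sum_{\ell,j}\widehat p_{\ell j}
\log\frac{\widehat p_{\ell j}}{\widehat\pi_{\ell j}(\theta)} .
\]
Let $\widehat\theta$ minimize $\widehat G^2_{\theta_0}$ over $\Theta$ up to an
$o_P(1)$ error.
\begin{description}
\item[B3:] ~
\begin{enumerate}
\item[(i)] $\{\Phi_{\theta_0,\theta}:\theta\in\N\}$ is Donsker, and
$\Phi_{\theta_0,\theta}\to v$ in $L^2(P_X)$ as $\theta\to\theta_0$.
\item[(ii)] For a matrix $D$ of rank $p$,
$\pi(\gamma,\theta)-\pi(\gamma,\theta_0)
=D(\theta-\theta_0)+o(\|\theta-\theta_0\|)$
as $(\theta,\gamma)\to(\theta_0,\Gamma)$.
\item[(iii)] Either $\widehat\theta\to_P\theta_0$, or else
$\{\Phi_{\theta_0,\theta}:\theta\in\Theta\}$ is Glivenko--Cantelli and
$\inf_{\|\theta-\theta_0\|>\epsilon}\|\pi(\Gamma,\theta)-v\otimes q\|>0$ for
each $\epsilon>0$.
\end{enumerate}
\end{description}
In this section $A$ and $H$ are defined by \eqref{eq:AH} with the matrix $D$ of
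B3(ii).

\begin{thm}\label{thm:infeasible}
Under $H_0$, B0, B1, and B3, both $\widehat X^2_{\theta_0}(\widehat\theta)$ and
$\widehat G^2_{\theta_0}(\widehat\theta)$ equal $\|HZ_n\|^2+o_P(1)$ and
converge in distribution to $\chi^2_{J(L-1)-p}$.
\end{thm}

With $\mathcal G=\{\Gamma\}$ and the second option in B3(iii), this gives
Theorem~1 of DV. With the first option it gives their Theorem~2. Indeed, the
entropy condition in A2(vi) supplies the Donsker property in B3(i). The
$L^2$-differentiability in A2(iv) supplies the continuity in B3(i) and, on
integration over the cells, B3(ii).

\section{The Wald Test}\label{sec:wald}

Let $P_\theta$ be the joint law determined by $F_\theta$ and $P_X$, and let
$\widehat\theta^\dagger$ be the maximum likelihood estimator from the ungrouped
data. The following is A4 of DV.
\begin{description}
\item[B4:] The family $P_\theta$ is differentiable in quadratic mean at
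$\theta_0$, with score $s$ and information $\mathbb I=P[ss^\top]$. The matrix
$\mathbb I-A^\top A$ is positive definite, an estimator $\widehat{\mathbb I}$
converges in probability to $\mathbb I$, and
$\sqrt n(\widehat\theta^\dagger-\theta_0)=\mathbb I^{-1}\sqrt n\,\Pn s+o_P(1)$.
\end{description}
Put $\widehat S=\widehat A(\widehat\theta^\dagger)\,\widehat{\mathbb I}^{-1}
\widehat A(\widehat\theta^\dagger)^\top$. The next result contains Theorem~4 of
DV.

\begin{thm}\label{thm:wald}
Under $H_0$, B0--B2, and B4,
$\ \widehat z(\widehat\theta^\dagger)^\top(I_{LJ}-\widehat S)^{-1}
\widehat z(\widehat\theta^\dagger)\to_d\chi^2_{J(L-1)}$.
\end{thm}

\section{Power}\label{sec:power}

We keep $P$ for the null law and consider the alternatives in A5 of DV.
\begin{description}
\item[B5:] The sample is drawn from the probability measure
$dQ_n=(1+t_n/\sqrt n)\,dP$, where $\E[t_n\mid X]=0$ under $P$ and $t_n\to t$ in
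$L^2(P)$.
\end{description}
Let $\delta=P[t\,\one_{\mathcal U}(U_{\theta_0})\otimes\one_\Gamma]$ be the
drift of the cell probabilities. The last result contains Theorem~5 of DV.

\begin{thm}\label{thm:power}
If the assumptions of Theorem~\ref{thm:main} hold at $P$, then under B5 the
limit law of $\widehat X^2(\widehat\theta^*)$ is noncentral chi-squared, with
$J(L-1)-p$ degrees of freedom and noncentrality $\|H\Lambda^{-1}\delta\|^2$.
\end{thm}

\section{Concluding Remarks}\label{sec:conclusion}

The five limit theorems of DV follow from one linear expansion, and the
feasible test can be justified without reference to the infeasible one. Since
$\widehat\theta^*$ is again $\sqrt n$-consistent, Theorem~\ref{thm:main} also
applies after any fixed number of scoring steps. As in DV, the dimensions $L$,
$J$, $k$, and $p$ are fixed, and convergence of the partition is an assumption
to be checked for each partitioning rule.

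\section*{Appendix}

We use the following facts about classes of measurable real functions.
\begin{enumerate}
\item[(E1)] If $\mathcal F_1$ and $\mathcal F_2$ are uniformly bounded Donsker
classes, so are $\{f_1\pm f_2\}$ and $\{f_1f_2\}$, where $f_i$ ranges over
$\mathcal F_i$ \citep[Examples~2.10.7 and~2.10.8]{vdVW96}.
\item[(E2)] If random functions $\widehat f_n$ take values in a Donsker class
and $P(\widehat f_n-f)^2\to_P0$ for some $f\in L^2(P)$, then
$\Gn\widehat f_n=\Gn f+o_P(1)$ \citep[Lemma~19.24]{vdV98}.
\item[(E3)] If $\mathcal F_1$ and $\mathcal F_2$ are Glivenko--Cantelli,
$\mathcal F_1$ has an integrable envelope, and $\mathcal F_2$ is uniformly
bounded, then $\{f_1f_2\}$ is Glivenko--Cantelli \citep[Theorem~3]{vdVW00}.
\end{enumerate}

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}

We state the linearization for general functions $m_\theta$, so that it serves
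Theorem~\ref{thm:infeasible} as well.

\begin{lemma}\label{lem:linear}
Assume $H_0$, B0, and B1. Let $m_\theta$, $\theta\in\N$, be $\R^L$-valued
functions of $(Y,X)$ such that
\begin{enumerate}
\item[(a)] $\{m_\theta:\theta\in\N\}$ is uniformly bounded and Donsker;
\item[(b)] $m_\theta\to m_{\theta_0}=w_{\theta_0}$ in $L^2(P)$ as
$\theta\to\theta_0$;
\item[(c)] $P[m_\theta\otimes\one_\gamma]
=-D(\theta-\theta_0)+o(\|\theta-\theta_0\|)$ as
$(\theta,\gamma)\to(\theta_0,\Gamma)$.
\end{enumerate}
If $\theta_n\to_P\theta_0$ and $h_n=\sqrt n(\theta_n-\theta_0)$, then
\[
\Lambda^{-1}\sqrt n\,\Pn[m_{\theta_n}\otimes\one_{\hG}]
=Z_n-Ah_n+o_P(1+\|h_n\|).
\]
\end{lemma}

\begin{proof}
We may suppose that $\theta_n\in\N$. By (a), B1(i), and (E1), the function
$\widehat f_n=m_{\theta_n}\otimes\one_{\hG}$ lies in a fixed Donsker class.
Pointwise,
\[
\|\widehat f_n-w_{\theta_0}\otimes\one_\Gamma\|
\le\|m_{\theta_n}-w_{\theta_0}\|+2\|\one_{\hG}-\one_\Gamma\|,
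\]
and the $L^2(P)$ norm of the right side is $o_P(1)$ by (b) and B1(ii). Thus
(E2) gives $\Gn\widehat f_n=\Lambda Z_n+o_P(1)$, while (c) gives
$\sqrt n\,P\widehat f_n=-Dh_n+o_P(\|h_n\|)$. The sum of the two left sides is
$\sqrt n\,\Pn\widehat f_n$.
\end{proof}

\step{Step 1: The functions $m_\theta=w_\theta$ satisfy (a)--(c).}

Conditioning on $X$ and using \eqref{eq:diagonal} and B2(i), we obtain
\begin{equation}\label{eq:drift}
\E[w_\theta\mid X]=\Phi_{\theta,\theta_0}-\Phi_{\theta,\theta}
=-\dot\Phi_{\theta_0}(\theta-\theta_0)+o(\|\theta-\theta_0\|)
\quad\text{in }L^1(P_X).
\end{equation}
The two terms have the same first argument, so the derivative in that argument
cancels. Since $\dot\Phi_{\theta_0}$ is integrable,
\begin{equation}\label{eq:Dcont}
P[\dot\Phi_{\theta_0}\otimes\one_\gamma]\to D\qquad\text{as }\gamma\to\Gamma .
\end{equation}
Integrating \eqref{eq:drift} over the cells of $\gamma$ now proves (c).

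Let $c_{\theta\ell}=1\{U_\theta\le\vartheta_\ell\}$ for $0<\ell<L$, with
$c_{\theta0}=0$ and $c_{\theta L}=1$. The entries of $w_\theta$ are
$w_{\theta\ell}=c_{\theta\ell}-c_{\theta,\ell-1}-v_\ell$, so (a) follows from
B2(iii) and (E1). For fixed $X$, both $c_{\theta\ell}$ and $c_{\theta_0\ell}$
are nonincreasing indicator functions of $Y$, so one dominates the other.
Consequently,
\[
P(c_{\theta\ell}-c_{\theta_0\ell})^2
=\E\big|\E[c_{\theta\ell}-c_{\theta_0\ell}\mid X]\big|
=\E\Big|\sum_{r\le\ell}\E[w_{\theta r}\mid X]\Big| .
\]
This tends to zero by \eqref{eq:drift}, which proves (b).

\step{Step 2: The estimated matrices.}

Donsker classes are Glivenko--Cantelli, so B1 gives $\widehat q\to_Pq$ and
$\widehat\Lambda^{-1}\to_P\Lambda^{-1}$. If $\theta_n\to_P\theta_0$, then (E3),
B2(ii), and \eqref{eq:Dcont} give
\[
\Pn[\dot\Phi_{\theta_n}\otimes\one_{\hG}]
=P[\dot\Phi_{\theta_n}\otimes\one_{\hG}]+o_P(1)
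=P[\dot\Phi_{\theta_0}\otimes\one_{\hG}]+o_P(1)=D+o_P(1).
\]
Hence $\widehat A(\theta_n)\to_PA$ and, by B2(iv),
$\widehat A(\theta_n)^+\to_PA^+$.

\step{Step 3: The scoring step.}

Lemma~\ref{lem:linear} and Steps 1 and 2 show that
\begin{equation}\label{eq:linear}
\widehat z(\theta_0+n^{-1/2}h_n)=Z_n-Ah_n+o_P(1)
\qquad\text{whenever }h_n=O_P(1).
\end{equation}
Apply this to $\widetilde h=\sqrt n(\widetilde\theta-\theta_0)$. Since
$A^+A=I_p$,
\[
\sqrt n(\widehat\theta^*-\theta_0)
=\widetilde h+A^+(Z_n-A\widetilde h)+o_P(1)=A^+Z_n+o_P(1).
\]
The right side is $O_P(1)$, so \eqref{eq:linear} applies again and yields
$\widehat z(\widehat\theta^*)=HZ_n+o_P(1)$.

\step{Step 4: Degrees of freedom.}

The entries of $m_\theta$ sum to zero, so (c) with $\gamma=\Gamma$ places the
$p$ independent columns of $A$ in $V$. Therefore $\Pi=H\Omega H$ is the
orthogonal projection onto their orthogonal complement within $V$, which has
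dimension $J(L-1)-p$. By \eqref{eq:clt}, $HZ_n\to_dN(0,\Pi)$, and so
$\|HZ_n\|^2\to_d\chi^2_{J(L-1)-p}$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:infeasible}.}

Take $m_\theta=\one_{\mathcal U}(U_{\theta_0})-\Phi_{\theta_0,\theta}$, so that
$\Pn[m_\theta\otimes\one_{\hG}]=\widehat p-\widehat\pi(\theta)$. Conditions
(a)--(c) follow at once from B3(i)--(ii). The entries of $m_\theta$ again sum
to zero, so Step~4 above gives the limit of $\|HZ_n\|^2$.

\step{Step 1: The criteria along a consistent sequence.}

For $a\in[0,1]$ and $b\in(0,1]$, Taylor's formula in $a$ around $b$ gives
\begin{equation}\label{eq:taylor}
2\{a\log(a/b)-a+b\}=(a-b)^2/c
\quad\text{for some $c>0$ between $a$ and $b$.}
\end{equation}
The left side is thus at least $(a-b)^2$, and this bound is trivially true for
$b=0$. The terms $b-a$ cancel when summed over two probability vectors, so
\begin{equation}\label{eq:lower}
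\widehat G^2_{\theta_0}(\theta)\ge n\|\widehat p-\widehat\pi(\theta)\|^2
\qquad\text{for all }\theta .
\end{equation}
Let $\theta_n\to_P\theta_0$. Lemma~\ref{lem:linear}, applied at $\theta_0$ and
at $\theta_n$, shows that $\widehat p$ and $\widehat\pi(\theta_n)$ have the
same limit as $\widehat\pi(\theta_0)=v\otimes\widehat q$, namely $v\otimes q$.
So do the intermediate values in \eqref{eq:taylor}. By the same lemma, each of
$\widehat X^2_{\theta_0}(\theta_n)$ and $\widehat G^2_{\theta_0}(\theta_n)$ is
therefore of the form
\begin{equation}\label{eq:criteria}
\{1+o_P(1)\}\,\big\|Z_n-Ah_n+o_P(1+\|h_n\|)\big\|^2 .
\end{equation}

\step{Step 2: Comparison with least squares.}

Choose $h_n=A^+Z_n$ in \eqref{eq:criteria}. Approximate minimality of
$\widehat\theta$ gives
\begin{equation}\label{eq:upper}
\widehat G^2_{\theta_0}(\widehat\theta)\le\|HZ_n\|^2+o_P(1).
\end{equation}
Together with \eqref{eq:lower}, this implies
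$\widehat\pi(\widehat\theta)\to_Pv\otimes q$. Under the second option in
B3(iii), (E3) and B1 give
$\sup_\theta\|\widehat\pi(\theta)-\pi(\Gamma,\theta)\|\to_P0$, so
$\pi(\Gamma,\widehat\theta)\to_Pv\otimes q$. Thus $\widehat\theta$ is
consistent under either option, and \eqref{eq:criteria} holds at
$\widehat h=\sqrt n(\widehat\theta-\theta_0)$.

By \eqref{eq:upper}, $\|A\widehat h\|\le O_P(1)+o_P(\|\widehat h\|)$, which
forces $\widehat h=O_P(1)$ because $A$ has rank $p$. Both statistics therefore
equal $\|Z_n-A\widehat h\|^2+o_P(1)$. This squared norm is at least
$\|HZ_n\|^2$ by the least-squares property, and at most $\|HZ_n\|^2+o_P(1)$ by
\eqref{eq:upper}. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:wald}.}

For bounded $f$, differentiability in quadratic mean implies that
$\beta\mapsto P_\beta f$ has derivative $P[fs^\top]$ at $\theta_0$. To see
this, factor the difference of the densities as a difference of squares and
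apply the Cauchy--Schwarz inequality. The choice $f=1$ gives $Ps=0$. For
$f=w_{\theta_0}\otimes\one_\Gamma$ we have
$P_\beta f=P[(\Phi_{\theta_0,\beta}-v)\otimes\one_\Gamma]$, so $P[fs^\top]=D$.
The covariance of $Z_n$ with $\Gn s$ is therefore $A$. By \eqref{eq:linear} and
the central limit theorem,
\[
\widehat z(\widehat\theta^\dagger)=Z_n-A\mathbb I^{-1}\Gn s+o_P(1)
\to_dN(0,\Omega-S),\qquad S=A\mathbb I^{-1}A^\top .
\]
The nonzero eigenvalues of $S$ are those of $\mathbb I^{-1}A^\top A$, which are
less than one by B4. The columns of $A$ lie in $V$, so $\Omega S=S\Omega=S$ and
$\Omega-S=(I_{LJ}-S)^{1/2}\,\Omega\,(I_{LJ}-S)^{1/2}$. Step~2 of the proof of
Theorem~\ref{thm:main} gives $\widehat S\to_PS$. Hence
$(I_{LJ}-\widehat S)^{-1/2}\widehat z(\widehat\theta^\dagger)\to_dN(0,\Omega)$,
and $\Omega$ is a projection of rank $J(L-1)$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:power}.}

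By B5, $\E[t\mid X]=0$ and
\[
\sqrt n\big\{(1+t_n/\sqrt n)^{1/2}-1\big\}
=\frac{t_n}{1+(1+t_n/\sqrt n)^{1/2}}\to\frac t2\qquad\text{in }L^2(P).
\]
This convergence implies that the log-likelihood ratio of the sample is
$\Gn t-\frac12Pt^2+o_P(1)$ \citep[Lemma~3.10.11]{vdVW96}. By
Theorem~\ref{thm:main}, it is asymptotically normal under $P$ jointly with
$\widehat z(\widehat\theta^*)$, and their limiting covariance is
\[
\tau=H\Lambda^{-1}P[t\,w_{\theta_0}\otimes\one_\Gamma]=H\Lambda^{-1}\delta .
\]
In this situation Le Cam's third lemma \citep[Example~6.7]{vdV98} states that
the limit under $Q_n$ is the null limit shifted by $\tau$. Thus
$\widehat z(\widehat\theta^*)\to_dN(\tau,\Pi)$. Since
$\Lambda^{-1}\delta\in V$, the vector $\tau$ lies in the range of $\Pi$, and
the squared norm has the stated law. \hfill$\square$

\end{document}
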